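# Feasible gain periods in $H_\infty$ control of Markov jump linear systems with hidden-Markov mode observation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how the optimal $H_\infty$ norm $J(T)$ of a Markov jump linear system depends on the period $T$ of the state-feedback scheme of Ogura, Cetinkaya, Hayakawa, and Preciado. Repeating the gains shows that $J(kT)\le J(T)$. For every observation process that can miss four consecutive observations, we prove that every finite nonnegative function with this property is, up to an arbitrarily small uniform error, the function $J$ of a plant with a two-dimensional state. The sets of periods for which the $H_\infty$ problem is solvable are exactly the sets closed under taking multiples. These plants are singular, and we also determine which functions are approximable by regular plants. Finally, we prove that no stagewise convex condition, including the known linear matrix inequalities (LMIs), can certify a level below $\limsup_T J(T)$ at any period.

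## 1. Introduction

Markov jump linear systems [2] model plants whose dynamics switch at random. When the controller has only partial information about the mode, feedback gains are usually designed from sufficient conditions. Such conditions are available for clustered observations [3, 4], randomly sampled modes [5], and unobserved modes [6]. The authors of [1] treat observation times generated by a hidden Markov chain. Their gain depends on the last observed mode and on the time since that observation, counted modulo a period $T$.

Little is known about the choice of $T$. In [1, Section 5], longer periods tend to give smaller $H_\infty$ norms, but period 3 sometimes beats period 5. The authors point out that a period is never worse than its divisors. We know of no further general result on this dependence. For time-invariant plants, periodic dynamic controllers do not improve worst-case disturbance rejection [7, 8]. The authors of [9] optimize periodic schedules for sampling the state, which is a different problem. Hardness results for static feedback [10, 11, 12] concern the search for one gain and do not compare periods.

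In this paper, we show that the divisibility remark of [1] cannot be improved, provided that the channel can miss four consecutive observations. For any set $S$ closed under multiples, we construct a plant of fixed size, with real coefficients, whose optimal norm is zero on $S$ and close to one elsewhere. Allowing more inputs and modes, we approximate any function that is monotone under divisibility. For regular plants, exactly one further constraint appears in the limit: approximability by eventually periodic functions. In contrast, the optimal $H_2$ norm and the level certified by the LMIs of [1] always have limits as $T\to\infty$. It follows that those LMIs, and all conditions with the same convex structure, can miss exact disturbance rejection however $T$ is chosen.

Several ideas are borrowed. Encoding algebraic constraints in a design problem is common in hardness proofs such as [10]. Jeandel and Vanier [13] realize sets of periods of multidimensional shifts by running a computation inside blocks of equal length, and we follow that outline. Storing a set in the digits of a real coefficient is a device of analog computation [14]. Averaging over time shifts is standard in periodic control. The difficulties here are that the gains are unconstrained, a norm bound enforces equations only approximately, and observations interrupt the gain sequence at random.

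Section 2 states the problem. Section 3 constructs plants that test their own gain sequences. Section 4 contains the main results, and Section 5 gives examples.

### Notation

We write $\mathbb N_+=\{1,2,\dots\}$ and $[N]=\{1,\dots,N\}$. A $T$-periodic sequence need not have least period $T$. A function $h$ on $\mathbb N_+$ is *eventually periodic* if $h(T+q)=h(T)$ for some $q\geq 1$ and all large $T$. A set is eventually periodic if its indicator is. We put $\max\emptyset=0$ and $\inf\emptyset=\infty$. Blocks determined by symmetry are written $\star$.

## 2. Problem formulation

### 2.1. The feedback scheme

A *plant* is a system
$$
x(k+1)=A_{r(k)}x(k)+B_{r(k)}u(k)+E_{r(k)}w(k),\qquad z(k)=C_{r(k)}x(k)+D_{r(k)}u(k),
$$
where $x(k)\in\mathbb R^n$, $u(k)\in\mathbb R^m$, and $r$ is a Markov chain on $[N]$ with transition matrix $P=(p_{\alpha\alpha'})$. A *channel* consists of an independent Markov chain $s$ on $[M]$, with transition matrix $(q_{\beta\beta'})$, and a map $f\colon[M]\to\{0,1\}$. The mode is observed when $f(s(k))=1$.

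The controller of [1] is
$$
u(k)=K(k)x(k),\qquad K(k)=K_{\sigma(k),\rho(k)},
$$
where
$$
(\sigma(k),\rho(k))=\begin{cases}(r(k),1),&f(s(k))=1,\\ (\sigma(k-1),\rho(k-1)+1),&f(s(k))=0.\end{cases}
$$
The *phase* $\rho(k)\in[T]$ is counted modulo $T$.

Let $\mathfrak X$ consist of the quadruples $\chi=(\alpha,\beta,\gamma,\delta)\in[N]\times[M]\times[N]\times[T]$ for which $f(\beta)=1$ implies $(\gamma,\delta)=(\alpha,1)$. The process $\bar r=(r,s,\sigma,\rho)$ is a Markov chain on $\mathfrak X$ [1, Lemma 3.1]. We denote its transition probabilities by $\bar p_{\chi\chi'}$ and the closed loop by $\Sigma_K$.

**Definition 2.1.** A channel is *lossy* if some state $\beta_0$ with $f(\beta_0)=0$ satisfies
$$
p:=\Pr\bigl(f(s(1))=f(s(2))=f(s(3))=0\mid s(0)=\beta_0\bigr)>0.
$$

Independent failures of any positive probability give a lossy channel. So does any Gilbert–Elliott channel that can remain in its bad state.

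### 2.2. Performance as a function of the period

We use the definitions of [1]. The closed loop is *mean square stable* if there are $C>0$ and $\lambda\in(0,1)$ such that $\mathbb E\|x(k)\|^2\le C\lambda^k\|x_0\|^2$ for all initial conditions when $w=0$. Put $\|w\|_2^2=\sum_k\mathbb E\|w(k)\|^2$. The norm $\|\Sigma_K\|_\infty$ is the supremum of $\|z\|_2/\|w\|_2$, with $x_0=0$, over all $\bar r_0\in\mathfrak X$ and all nonzero square summable $w$ adapted to $(r,s)$. Define
$$
J(T)=\inf\{\|\Sigma_K\|_\infty: K\text{ has period }T\text{ and }\Sigma_K\text{ is mean square stable}\}.
$$
The $H_\infty$ problem of [1] at level $c$ is solvable with period $T$ exactly when $J(T)<c$.

**Definition 2.2.** A function $g\colon\mathbb N_+\to[0,\infty)$ is *divisibility-monotone* if $g(kT)\le g(T)$ for all $k,T\in\mathbb N_+$.

Gains of period $T$ also have period $kT$. Hence $J(kT)\le J(T)$, and each set $\{T:J(T)<c\}$ is closed under multiples.

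**Problem 2.3.** Does the dependence of $J$ on $T$ obey any other law? How much of the benefit of choosing $T$ can convex design conditions capture?

## 3. Analysis of test plants

### 3.1. Tests

A *test* is a scalar function of three gains in $\mathbb R^{m\times2}$ of the form
$$
\varphi(K_1,K_2,K_3)=(C+DK_3)(A''+B''K_2)(A'+B'K_1)E,\qquad E\in\mathbb R^2,
$$
together with a label $+$ or $-$, called its *sign*.

A finite list of tests defines a *test plant* with $n=2$ and scalar $w$ and $z$. It has an idle mode, in which all coefficients vanish, and four modes $(\varphi,0),\dots,(\varphi,3)$ for each test. In these four modes the only coefficients present are, respectively, $E$, $(A',B')$, $(A'',B'')$, and $(C,D)$. They inherit the sign of $\varphi$, and the idle mode has sign $+$.

The chain moves from $(\varphi,i)$ to $(\varphi,i+1)$ for $i<3$. From every other mode it jumps uniformly to the idle mode or one of the modes $(\varphi',0)$. It is irreducible and aperiodic.

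**Lemma 3.1.** *For a test plant, every $\Sigma_K$ is mean square stable, and*
$$
\|\Sigma_K\|_\infty^2=\max_{\varphi,\chi}\ \mathbb E\bigl[\varphi(K(1),K(2),K(3))^2\mid\bar r_0=\chi\bigr],\tag{1}
$$
*where $\chi$ ranges over the elements of $\mathfrak X$ with mode $(\varphi,0)$.*

*Proof.* Among any three consecutive modes, one has zero state and input matrices. Thus $x(k)=0$ for $k\ge3$ when $w=0$.

Now let $x_0=0$. If $r(k)=(\varphi,0)$, then
$$
z(k+3)=\varphi(K(k+1),K(k+2),K(k+3))\,w(k),
$$
and all other outputs vanish. Conditioning on the history up to time $k$ and summing over $k$ proves "$\le$" in (1). A unit impulse at time 0, from a maximizing $\chi$, gives equality. ∎

### 3.2. Programs

We next specify the constraints that a test plant will impose on consecutive gains. Fix $\eta=1/20$, and let $e(\xi)$ denote the first coordinate of $\xi\in\mathbb R^d$.

**Definition 3.2.** A *program* on $\mathbb R^d$ is a nonempty finite list of *rules*. Each rule is a finite list of functions
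$$
\psi(\xi,\xi')=a_1(\xi)\,b(\xi')+a_2(\xi),\tag{2}
$$
where $a_1,a_2,b$ are affine. An *approximate cycle of length $T$* is a $T$-periodic sequence of vectors $\xi_\delta$ and rules $j_\delta$ such that, for every $\delta$,
$$
e(\xi_\delta)\ne0,\qquad |\psi(\xi_{\delta-1},\xi_\delta)|\le\eta\,|e(\xi_\delta)|\quad\text{for all }\psi\text{ in rule }j_\delta.
$$
The cycle is *exact* if all these values of $\psi$ vanish. The program *recognizes* $S\subset\mathbb N_+$ if it has an exact cycle of each length in $S$ and no approximate cycle of any other length.

The tolerance is proportional to a coordinate of the cycle. A program can therefore demand high precision by forcing that coordinate to be small.

**Proposition 3.3.** *Fix a lossy channel and $0<\epsilon\le1/2$. Suppose that $S_1,\dots,S_I$ are recognized by programs, and let $g_1,\dots,g_I>0$. Put $\tilde g(T)=\max\{g_i:T\notin S_i\}$. Then some test plant satisfies*
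$$
(1-\epsilon)\tilde g(T)\le J(T)\le\tilde g(T)\qquad\text{for all }T.
$$

*Proof.* First consider one program on $\mathbb R^d$, with $R$ rules, recognizing $S$, and with weight 1.

*The plant.* Take $m=d+2R$. Write the first $d$ rows of a gain as $[\xi\ \ \zeta]$, with $\xi,\zeta\in\mathbb R^d$. Index the other rows by $(j,\omega)\in[R]\times\{+,-\}$ and write them as $[\lambda_j^\omega\ \ \pi_j^\omega]$. Let $\Pi=\sum_{j,\omega}\pi_j^\omega$. A suffix $[i]$ means that a quantity is read from the $i$th argument of a test.

Set $\kappa=\min\{\epsilon/2,\eta/(16R)\}$, and choose an integer $W\ge1/(\kappa\sqrt p)$. The tests are
$$
\begin{aligned}
\varphi_0&=1-\Pi[3],\\
\varphi_1&=W\,\Pi[2]\,(1-\Pi[3]),\\
\varphi_2&=W\bigl(\lambda_j^\omega[3]\,e(\xi[2])-\pi_j^\omega[3]\bigr),\\
\varphi_3&=W\lambda_j^\omega[3]\,a_2(\xi[1])\,\hat b(\zeta[2]),\\
\varphi_4&=W\lambda_j^\omega[3]\,\psi(\xi[1],\xi[2])+\varphi_3,
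\end{aligned}
$$
where $\hat b=b-b(0)$. We include $\varphi_2$ for every $(j,\omega)$. We include $\varphi_3$ and $\varphi_4$ for every $(j,\omega)$ and every function (2) in rule $j$. These tests have sign $\omega$, while $\varphi_0$ and $\varphi_1$ have sign $+$.

To see that these are tests, let $\hat u=\xi x_1+\zeta x_2$ and $u_j^\omega=\lambda_j^\omega x_1+\pi_j^\omega x_2$ be the components of $u=Kx$. Each step may apply any linear map to the current $(x,u)$. From $x=(1,0)$ or $(0,1)$, one step can thus produce any affine functions of the corresponding column of the gain. The following choices give the five formulas.

| Test | $E$ | State after $K_1$ | State after $K_2$ | Output |
|---|---|---|---|---|
| $\varphi_0$ | $(0,1)$ | $(0,1)$ | $(0,1)$ | $x_2-\sum u_j^\omega$ |
| $\varphi_1$ | $(0,1)$ | $(0,1)$ | $(0,\Pi[2])$ | $W(x_2-\sum u_j^\omega)$ |
| $\varphi_2$ | $(1,0)$ | $(1,0)$ | $(e(\xi[2]),-1)$ | $Wu_j^\omega$ |
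| $\varphi_3$ | $(1,0)$ | $(0,a_2(\xi[1]))$ | $(\hat b(\hat u),0)$ | $Wu_j^\omega$ |
| $\varphi_4$ | $(1,0)$ | $(a_1(\xi[1]),a_2(\xi[1]))$ | $(b(0)x_1+x_2+\hat b(\hat u),0)$ | $Wu_j^\omega$ |

*Upper bound.* For $K=0$, we have $\varphi_0=1$ and all other tests vanish. Hence $J(T)\le1$.

Let $T\in S$, and take an exact cycle. In $K_{\gamma,\delta}$ put $\xi=\xi_\delta$ and $\zeta=0$. Let $\omega$ be opposite to the sign of mode $\gamma$, and set row $(j_{\delta-1},\omega)$ equal to $[1/e(\xi_{\delta-1})\ \ 1]$. Set the remaining rows to zero. Every gain has $\Pi=1$ and $\zeta=0$, so $\varphi_0$, $\varphi_1$, and $\varphi_3$ vanish.

Consider a run of $\varphi_2$ or $\varphi_4$ with index $(j,\omega)$, started at time 0. If the mode is observed at time 1, 2, or 3, then $\sigma(3)$ has sign $\omega$. Row $(j,\omega)$ of $K(3)$ is then zero, and so is the test. Otherwise the three gains have the form
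$$
(K_{\gamma,\delta-2},\,K_{\gamma,\delta-1},\,K_{\gamma,\delta}).\tag{3}
$$
If row $(j,\omega)$ of the last gain is nonzero, then $j=j_{\delta-1}$. In that case $\varphi_2=0$ by construction, and $\varphi_4=0$ because the cycle is exact. Lemma 3.1 gives $\|\Sigma_K\|_\infty=0$.

*Lower bound.* Suppose that $\|\Sigma_K\|_\infty<1-\epsilon$. From the state $((\varphi,0),\beta_0,\gamma,\delta-3)$, the triple (3) occurs with probability at least $p$. By (1), every triple (3) therefore satisfies
$$
|\varphi_i|/W\le\kappa\qquad(i=1,2,3,4).\tag{4}
$$
Applying (1) to $\varphi_0$ shows that some $K_{\gamma,\delta}$ has $\Pi>\epsilon$. Fix this $\gamma$. By (4) for $\varphi_1$, if $\Pi\ge\epsilon$ at one phase, then $\Pi\ge1-\kappa/\epsilon\ge1/2\geq\epsilon$ at the next. Hence $\Pi\ge1/2$ at every phase.

Read $\xi_\delta$ from $K_{\gamma,\delta}$. Each $K_{\gamma,\delta}$ has a row $(j,\omega)$ with $\pi_j^\omega\ge1/(4R)$. For this row, (4) for $\varphi_2$ gives
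$$
|\lambda_j^\omega\, e(\xi_{\delta-1})|\ge1/(4R)-\kappa\ge1/(8R).
$$
Subtracting $\varphi_3$ from $\varphi_4$ gives $|\lambda_j^\omega\,\psi(\xi_{\delta-2},\xi_{\delta-1})|\le2\kappa$ for every $\psi$ in rule $j$. Thus $e(\xi_{\delta-1})\ne0$ and
$$
|\psi(\xi_{\delta-2},\xi_{\delta-1})|\le16R\kappa\,|e(\xi_{\delta-1})|\le\eta\,|e(\xi_{\delta-1})|.
$$
Taking $j_{\delta-1}=j$ yields an approximate cycle of length $T$, so $T\in S$.

*Several programs.* Give each program its own block of rows, and multiply its tests by $g_i$. Both arguments above apply block by block. The lower bound gives $J(T)\ge(1-\epsilon)g_i$ whenever $T\notin S_i$. For the upper bound, use an exact cycle in the blocks with $T\in S_i$ and zero in the others. ∎

### 3.3. Recognizing arbitrary sets

The next lemma runs a computation whose length divides the period.

**Lemma 3.4.** *Let $U_1,\dots,U_h$ be affine maps of a Euclidean space into itself, $y_0$ a point, and $t$ a real affine function. For $L\ge1$, let $\mathcal V_L$ be the set of all values $t(U_{i_L}\circ\dots\circ U_{i_1}(y_0))$. Assume that none of these values has modulus in $(1,2)$. Then a program recognizes the set of positive multiples of elements of*
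$$
\mathcal A=\{L\ge1:\mathcal V_L\cap[-1,1]\ne\emptyset\}.
$$

*Proof.* Choose an integer $\Lambda\ge1$ that is a Lipschitz constant for $t$ and all $U_i$ in the maximum norm. Write $\xi=(e,\mu,\nu,y,v_1,v_2,v_3,v_4)$. For each $i$, introduce a *continuing* rule
$$
e'=4\Lambda e,\qquad\mu'=\mu,\qquad\nu'=\nu+1,\qquad\Lambda y'=\Lambda U_i(y),
$$
and a *restarting* rule
$$
e=1,\qquad\nu=\mu,\qquad\mu'=\mu,\qquad\nu'=1,\qquad\Lambda y'=\Lambda U_i(y_0),
$$
$$
v_1'=1+t(y),\qquad(1-t(y))v_1'=v_2,\qquad v_3'=v_4,\qquad v_4v_3'=v_2.\tag{5}
$$
Each scalar equation stands for the difference of its two sides, which has the form (2).

Let $L\in\mathcal A$. Choose $y_k=U_{i_k}(y_{k-1})$, for $k\in[L]$, so that $t_*=t(y_L)\in[-1,1]$. Put
$$
\xi_k=\Bigl((4\Lambda)^{k-L},\ L,\ k,\ y_k,\ 1+t_*,\ 1-t_*^2,\ \sqrt{1-t_*^2},\ \sqrt{1-t_*^2}\Bigr).
$$
With a restart from $\xi_L$ to $\xi_1$, this is an exact cycle. Repeating it gives every multiple of $L$.

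Conversely, take an approximate cycle of length $T$. A continuing step gives $0<|e|\le|e'|/(2\Lambda)$, so restarts must occur. They cut the sequence into blocks. The maximum $e_*$ of $|e|$ is attained at the end of a block. There the equation $e=1$ gives $e_*\le1+\eta e_*$, so $e_*\le2$. In a block $\xi_1,\dots,\xi_L$, we consequently have
$$
|e_k|\le2(2\Lambda)^{k-L},\qquad\sum_{k=1}^L\Lambda^{L-k}|e_k|\le4.\tag{6}
$$

The errors in the step into $\xi_k$ are at most $\eta|e_k|$. Hence $|\nu_L-L|\le4\eta$, and the following restart gives $|\mu_L-L|\le6\eta$. Also, $\mu$ changes by at most $4\eta$ between the ends of consecutive blocks. Their lengths thus differ by at most $16\eta<1$. All blocks therefore have the same length $L$, and $L$ divides $T$.

Let $t_*=t(y_L)$, and let $\hat t\in\mathcal V_L$ be the error-free value for the maps used in the block. The error in $y$ at step $k$ is at most $\eta|e_k|/\Lambda$, so (6) gives $|t_*-\hat t|\le4\eta=1/5$. The equations (5) hold with errors at most $2\eta=1/10$. Eliminating $v_1'$, $v_2$, and $v_3'$ gives
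$$
t_*^2+v_4^2\le1+(3+|t_*|+|v_4|)/10.
$$
Since $v_4^2-|v_4|/10\ge-1/400$, this forces $|t_*|<3/2$. Hence $|\hat t|<2$, and the assumption gives $|\hat t|\le1$. Thus $L\in\mathcal A$. ∎

**Corollary 3.5.** *Every set $S\subset\mathbb N_+$ closed under multiples is recognized by a program on $\mathbb R^8$ with four rules and 26 functions in total.*

*Proof.* Take
$$
y_0=\sum_{L\in S}3\cdot4^{-L-1},\qquad U_1(y)=4y,\qquad U_2(y)=4y-3,\qquad t(y)=8y-7.
$$
One sequence of maps removes the base-4 digits of $y_0$ in order. After $L$ steps it gives a point of $[3/4,1]$ if $L\in S$, and a point of $[0,1/4]$ otherwise. The first departure from this sequence lands in $(-\infty,-2]\cup[3,\infty)$, which both maps preserve. Now $|t|\le1$ on $[3/4,1]$, and $|t|\ge5$ on the other sets listed. Lemma 3.4 applies with $\mathcal A=S$. The two continuing rules have four equations each, and the two restarting rules have nine each. ∎

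## 4. Dependence of performance on the period

### 4.1. General plants

The following theorem answers the first question of Problem 2.3.

**Theorem 4.1.** *Fix a lossy channel and $0<\epsilon\le1/2$.*

1. *For every $S\subset\mathbb N_+$ closed under multiples, there is a test plant with $n=2$, $m=16$, and $N=457$ such that*
$$
J(T)=0\quad(T\in S),\qquad1-\epsilon\le J(T)\le1\quad(T\notin S).
$$
*In particular, the sets $\{T:J(T)<c\}$, over all plants and levels, are exactly the sets closed under multiples.*

2. *For every divisibility-monotone $g$, there is a test plant such that $|J(T)-g(T)|\le\epsilon$ for all $T$.*

*Proof.* Part 1 follows from Proposition 3.3 and Corollary 3.5. There are $8+2\cdot4=16$ inputs and $2+8+4\cdot26=114$ tests, hence $4\cdot114+1=457$ modes.

For part 2, note that $g\le g(1)$. Put $g_i=i\epsilon/2$ and $S_i=\{T:g(T)<g_i\}$ for $i\in[I]$, where $g_I>g(1)$. Each $S_i$ is closed under multiples, so it is recognized by a program. Moreover, $g-\epsilon/2\le\tilde g\le g$. Apply Proposition 3.3 with an accuracy $\epsilon'$ satisfying $\epsilon'g(1)\le\epsilon/2$. ∎

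**Remark 4.2.** For the usual channels, the result does not rely on the supremum over initial conditions. Take a Gilbert–Elliott channel with all four transition probabilities positive. Since $P$ is primitive, any mode can be observed from any initial state. An outage of suitable length then leads to any prescribed mode and phase. Thus $\bar r$ is irreducible. From every $\bar r_0$, the maximum in (1) is attained by an impulse applied at a suitable time $k$ on the event $\bar r(k)=\chi$.

### 4.2. Regular plants

Call a plant *regular* if every $[C_i\ \ D_i]$ has full column rank and every $E_i$ has full row rank. Test plants are not regular, and the gains constructed above can grow exponentially with $T$. Regularity imposes the following constraint.

**Lemma 4.3.** *For a regular plant, any channel, and $0<c<c'$, there is an eventually periodic set $\mathcal L$ with*
$$
\{T:J(T)<c\}\subset\mathcal L\subset\{T:J(T)<c'\}.
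$$

*Proof.* Choose $a\in(0,1]$ such that $[C_i\ D_i]^\top[C_i\ D_i]\ge aI$ and $E_iE_i^\top\ge aI$ for all $i$. Choose $\kappa\in(0,1)$ with $(c^2+\kappa)/(1-\kappa)<c'^2$. Write $A_\chi=A_\alpha+B_\alpha K_{\gamma,\delta}$ and $C_\chi=C_\alpha+D_\alpha K_{\gamma,\delta}$. Call $\chi$ *accessible* if some transition into it has positive probability.

A *certificate* consists of gains and positive semidefinite quadratic forms $V_\chi$ satisfying
$$
\sum_{\chi'}\bar p_{\chi\chi'}V_{\chi'}(A_\chi x+E_\alpha w)-V_\chi(x)\le(c^2+\kappa)\|w\|^2-(1-\kappa)\|C_\chi x\|^2.\tag{7}
$$
We require (7) for all $(x,w)$ if $\chi$ is accessible, and only for $x=0$ otherwise.

The state $\bar r(k)$ is accessible for $k\ge1$, and $\|C_\chi x\|^2\ge a\|x\|^2$. Hence (7) with $w=0$ is a strict Lyapunov inequality from time 1 onward and gives mean square stability. Summing its expectation along a trajectory with $x_0=0$ gives $\|\Sigma_K\|_\infty<c'$.

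Conversely, let $K$ be stabilizing with $\|\Sigma_K\|_\infty<c$. Define
$$
V_\chi(x)=\sup_w\bigl(\|z\|_2^2-c^2\|w\|_2^2\bigr)
$$
for the initial condition $(x,\chi)$. The functional is quadratic in $(x,w)$ and uniformly concave in $w$, so $V_\chi$ is a finite quadratic form. Taking $w=0$ gives
$$
V_\chi(x)\ge a\bigl(\|x\|^2+\|K_{\gamma,\delta}x\|^2\bigr).\tag{8}
$$
Following an arbitrary first disturbance by optimal continuations proves (7) with $\kappa=0$. Its case $x=0$ gives $V_{\chi'}(x)\le c^2\|x\|^2/(ap_*)$ for every accessible $\chi'$, where $p_*$ is the least positive product $p_{\alpha\alpha'}q_{\beta\beta'}$. By (8), the gains used at accessible states are also bounded independently of $K$ and $T$.

Set all other forms and gains to zero. This does not affect the required inequalities. Then round the forms and gains to fixed finite nets of their compact ranges. If the nets are fine enough, independently of $K$ and $T$, each inequality changes by at most
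$$
\kappa a(\|x\|^2+\|w\|^2)\le\kappa\bigl(\|C_\chi x\|^2+\|w\|^2\bigr).
$$
The rounded data are therefore a certificate.

Let $\mathcal L$ be the set of periods that admit a certificate in these nets. We have proved both inclusions. To see that $\mathcal L$ is eventually periodic, fix one of the finitely many choices for the forms with $f(\beta)=1$. Group the remaining data by phase into a word $Y_1\cdots Y_T$ over a finite alphabet. For $T\ge3$, the conditions at phase $\delta$ involve only $Y_\delta$ and $Y_{\delta+1}$, read cyclically. Their form, including accessibility, depends on $\delta$ only through $\min\{\delta,3\}$. A finite automaton that remembers this number, the first letter, and the latest letter recognizes the valid words. The set of lengths of a regular language is eventually periodic. ∎

The next theorem shows that, up to uniform approximation, there is no further constraint.

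**Theorem 4.4.** *Fix a lossy channel. A function $g\colon\mathbb N_+\to[0,\infty)$ is a uniform limit of functions $J$ of regular plants if and only if it is divisibility-monotone and a uniform limit of eventually periodic functions. Plants with $n=2$ suffice.*

*Proof.* For necessity, both properties pass to uniform limits. It thus suffices to approximate a finite $J$ of a regular plant by eventually periodic functions. Let $\epsilon>0$ and $I\epsilon>J(1)$. For $i\in[I]$, take $\mathcal L_i$ from Lemma 4.3 with levels $i\epsilon$ and $(i+1)\epsilon$. The function $\epsilon\min\{i:T\in\mathcal L_i\}$ is eventually periodic and within $\epsilon$ of $J$.

For sufficiency, we first observe that a program recognizes the set of lengths of closed walks in any finite directed graph with at least one edge. Number the vertices and write $\xi=(e,y)$. For each edge $(i,i')$, use the rule $e'=1$, $y=i$, $y'=i'$. Closed walks give exact cycles. In an approximate cycle, $|e|\le2$ and all errors are at most $1/10$, so consecutive edges meet. For these programs, the gains constructed in Proposition 3.3 are bounded independently of $T$.

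Now let $|g-h|\le\epsilon$, where $h$ is $q$-periodic from $T_0$ onward. For $c>0$, put $S=\{T:g(T)<c\}$. Form the disjoint union of the following graphs:

- one edge between two distinct vertices;
- a cycle of length $T$, for each $T\in S$ with $T<qT_0$;
- for each $d\in\{\gcd(T,q):T\in S\}$, cycles of lengths $T_0d,(T_0+1)d,\dots,(2T_0-1)d$ sharing one vertex.

The closed walks in a graph of the last kind have exactly the lengths $kd$ with $k\ge T_0$. Each such length is congruent modulo $q$ to arbitrarily large multiples of an element of $S$. Hence $h(kd)<c+\epsilon$. The set $S(c)$ of closed-walk lengths of the union therefore satisfies
$$
\{T:g(T)<c\}\subset S(c)\subset\{T:g(T)<c+2\epsilon\}.
$$
Apply Proposition 3.3 to $g_i=i\epsilon$ and $S_i=S(g_i)$, with $g_I>g(1)$. Then $g-3\epsilon\le\tilde g\le g$. With sufficient accuracy, we obtain a test plant with $J\ge g-4\epsilon$. Gains bounded independently of $T$ achieve norm at most $g(T)$.

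Finally, replace $z$ by $(z,\kappa x,\kappa u)$ and $E_i$ by $[E_i\ \ \kappa I]$, with $\kappa>0$. The plant becomes regular, and no closed-loop norm decreases. The state still depends only on the last three disturbances. For the bounded gains, the norm therefore increases by $O(\kappa)$, uniformly in $T$. For small $\kappa$ we get $|J-g|\le4\epsilon$. ∎

### 4.3. A lower bound for linear matrix inequalities

By [1, Theorem 4.3], $J(T)<c$ holds if the inequalities
$$
\begin{bmatrix}
G_{\gamma,\delta}+G_{\gamma,\delta}^\top-X_\chi&\star&\star&\star\\
0&c^2I&\star&\star\\
A_\alpha G_{\gamma,\delta}+B_\alpha F_{\gamma,\delta}&E_\alpha&H_\chi+H_\chi^\top-\sum_{\chi'}\bar p_{\chi\chi'}Z_{\chi,\chi'}&\star\\
C_\alpha G_{\gamma,\delta}+D_\alpha F_{\gamma,\delta}&0&0&I
\end{bmatrix}>0,\qquad
\begin{bmatrix}Z_{\chi,\chi'}&\star\\H_\chi&X_{\chi'}\end{bmatrix}>0\tag{9}
$$
have a common solution for all $\chi,\chi'\in\mathfrak X$. Let $J_{\rm LMI}(T)$ be the infimum of the levels $c>0$ for which they do. Our bound uses only the following structure.

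**Definition 4.5.** A *stagewise convex condition* consists of finite-dimensional spaces $\mathcal Y_*$ and $\mathcal Y$ and two sets $\mathcal C_0,\mathcal C\subset\mathcal Y_*\times\mathcal Y\times\mathcal Y$, where $\mathcal C$ is open and convex. These objects may depend on the plant, channel, and level, but not on $T$. The condition is *feasible at $T$* if some $Y_*\in\mathcal Y_*$ and some $T$-periodic sequence $(Y_\delta)$ in $\mathcal Y$ satisfy
$$
(Y_*,Y_1,Y_2)\in\mathcal C_0,\qquad(Y_*,Y_\delta,Y_{\delta+1})\in\mathcal C\quad\text{for all }\delta.
$$
It is *valid for level $c$* if, for every $T$, feasibility at $T$ implies $J(T)<c$.

**Theorem 4.6.** *For any plant and channel, a stagewise convex condition that is feasible at one period is feasible at all sufficiently large periods. If it is also valid for level $c$, then $c\ge\limsup_TJ(T)$. In particular, in $[0,\infty]$,*
$$
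\lim_{T\to\infty}J_{\rm LMI}(T)=\inf_TJ_{\rm LMI}(T)\ge\limsup_{T\to\infty}J(T).
$$

*Proof.* Take a solution, and let $\bar Y$ be the average of $Y_\delta$ over its period. By convexity, $(Y_*,\bar Y,\bar Y)\in\mathcal C$. Put $Y_\delta(t)=tY_\delta+(1-t)\bar Y$ for $t\in[0,1]$. The triples $(Y_*,Y_\delta(t),Y_{\delta+1}(t))$ form a compact subset of $\mathcal C$. Hence there is an integer $h\geq1$ such that
$$
(Y_*,Y_\delta(t),Y_{\delta+1}(t'))\in\mathcal C\qquad\text{whenever }|t-t'|\le1/h.
$$

For $\delta\in\mathbb Z$, let $t_\delta=\max\{0,1-\operatorname{dist}(\delta,\{1,2\})/h\}$. The sequence $Y_\delta(t_\delta)$ satisfies all the constraints. It equals $\bar Y$ for $\delta\le1-h$ and for $\delta\ge2+h$. For any $T\ge2h+2$, repeating its terms with $1-h\le\delta\le T-h$ gives a solution of period $T$. This proves the first two assertions.

It remains to put (9) in this form. If $\bar p_{\chi\chi'}=0$, then $Z_{\chi,\chi'}$ occurs only in the second inequality, which is solvable exactly when $X_{\chi'}>0$. Delete these variables and require every $X_\chi>0$. Index each remaining $Z_{\chi,\chi'}$ by $\chi$ and the next pair $(\alpha',\beta')$, which together determine $\chi'$.

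Let $Y_*$ collect $H_\chi$, $X_\chi$, and $Z_{\chi,\cdot}$ for the states with $f(\beta)=1$. Let $Y_\delta$ collect these variables for the states with $f(\beta)=0$ and phase $\delta$, together with all $G_{\gamma,\delta}$ and $F_{\gamma,\delta}$. The inequalities for states of the first kind involve only $(Y_*,Y_1,Y_2)$. Those for states of the second kind are strict LMIs in $(Y_*,Y_\delta,Y_{\delta+1})$. None of the coefficients depends on $\delta$ or $T$. ∎

### 4.4. Comparison with $H_2$ control

In [1], the squared $H_2$ norm is the expected energy of $z$ after a unit impulse at time 0, summed over the coordinates of $w$. The laws of $r(0)$ and $s(0)$ are given. The designer chooses the law of $(\sigma(0),\rho(0))$ to be used when there is no initial observation. Let $J_2(T)$ be the infimum of this norm over stabilizing designs of period $T$. Here the arithmetic of $T$ has no lasting effect.

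**Proposition 4.7.** *For any plant and channel, $J_2(T)\to\inf_{T'}J_2(T')$ in $[0,\infty]$. If one period permits stabilization, then all sufficiently large periods do.*

*Proof.* Let $K$ be stabilizing with period $T_0$ and constants $C\geq1$ and $\lambda$. For $T\ge T_0$, extend its gains periodically and use the first $T$ phases as a controller of period $T$.

Among the times $1,\dots,T$, the phase can pass from $T$ to 1 without an observation only at the deterministic time $T-\rho(0)+1$. Before and after that time, the system evolves as $\Sigma_K$ from some initial condition. Thus $\mathbb E\|x(k)\|^2\le C^2\lambda^k\|x_0\|^2$ for $k\le T$ when $w=0$. Once $C^2\lambda^{T/2}\le1$, iteration gives $\mathbb E\|x(k)\|^2\le C^2\lambda^{k/2}\|x_0\|^2$ for all $k$.

With the same initial law, the two controllers agree up to time $T-T_0$. Their squared $H_2$ norms therefore differ by $O(\lambda^{T/2})$. Hence $\limsup_TJ_2(T)\le J_2(T_0)$ for every $T_0$. ∎

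## 5. Examples

Both examples hold for any fixed lossy channel, including independent failures of arbitrarily small positive probability.

**Example 5.1 (Parity).** Apply Theorem 4.1 to the even numbers. A controller of period 2 rejects the disturbance exactly, while every controller of odd period has norm at least $1-\epsilon$. By Theorem 4.6, no valid stagewise convex condition certifies a level below $1-\epsilon$ at any period, although $u=0$ already achieves norm 1. Theorem 4.4 gives a regular plant with $J\le\epsilon$ on the even periods and $J\ge1-\epsilon$ on the odd ones. Thus no finite factor bounds the conservatism of these conditions, even for regular plants with $n=2$.

**Example 5.2 (Primes).** Corollary 3.5 generally uses an irrational coefficient, but rational plants already behave irregularly. In Lemma 3.4, take $y=(a,b,ab,c)$ and $y_0=0$, with the four updates
$$
a\mapsto2a+i,\qquad b\mapsto2b+j,\qquad c\mapsto c+1\qquad(i,j\in\{0,1\}).
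$$
These updates are affine in $y$. So is $t=2((a+2)(b+2)-c)$, whose values are even integers. After $L$ steps, $c=L$ and $a,b$ range over $\{0,\dots,2^L-1\}$. Thus $\mathcal A$ is the set of composite numbers. Proposition 3.3 gives a plant with rational data for which
$$
J(T)=0\ \text{ if $T$ is composite},\qquad J(T)\ge1/2\ \text{ otherwise}.
$$
With the update $c\mapsto2c+1$ instead, $\mathcal A=\{L:2^L-1\text{ is composite}\}$, which is also closed under multiples. For the resulting rational plant, $J(T)$ converges if and only if there are finitely many Mersenne primes.

## 6. Conclusion

For lossy channels, we have characterized the sets of feasible periods in the $H_\infty$ problem of [1]. We have also found the uniform closures of the optimal performance functions of general and of regular plants. For every channel, valid stagewise convex conditions cannot certify a level below $\limsup_TJ(T)$. A design method that approximates the optimum within a fixed factor must therefore leave this class. We have not determined the exact feasible sets of regular plants, or whether Theorem 4.1 holds with a scalar state.
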